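\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{Finite Variance Suffices to Denoise Nearest Neighbor Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ points and a query lie in a hidden $k$-dimensional subspace of $\R^d$ and are observed with additive noise. Kannan, Shin and Woodruff showed that the latent nearest neighbor can be recovered from i.i.d.\ Gaussian noise of level $\sigma\approx k^{-1/4}$. We assume only that the noise entries are independent and centered, with variance at most $\sigma^2$. Their laws are unknown, may all differ, and need not be symmetric or have any higher moment. Our results are as follows.
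\begin{enumerate}
\item If no coordinate or data point has large leverage, a polynomial-time algorithm attains the Gaussian noise tolerance, including its dependence on the accuracy and on $\ln n$, with probability $1-1/n$. The SVD algorithm can fail on such data already at $\sigma\approx k^{-1/2}$.
\item The algorithm also needs less signal. For constant accuracy and $n\ge d\ln n$, the required $k$-th singular value of the data drops from order $\sigma\sqrt n$ to order $\sigma(nd\ln n)^{1/4}$. The condition number is unrestricted.
\item We allow coordinates of leverage up to a small constant times $1/\ln n$, and this order is optimal. With a large constant in its place, no algorithm has our guarantee, even if it knows the subspace.
\end{enumerate}
\end{abstract}

\section{Introduction}

Nearest neighbor search is usually run on measurements, although the neighbor one wants is defined by the objects that were measured. In high dimension the two can be very different, since a small error in every coordinate adds up to a vector much longer than the distances being compared. Low-dimensional structure makes it possible to remove most of this error. We ask how much must be assumed about the error for this to work.

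\citet{aakk} introduced a semi-random model for the problem, in which arbitrary points of an unknown $k$-dimensional subspace of $\R^d$ are perturbed by $N(0,\sigma^2I_d)$ noise. With the nearest neighbor at distance $1$, their algorithms need $\sigma$ to be polynomially small in $d$. The work closest to ours is that of \citet{ksw}. They project each half of the data on the top singular subspace of the other half, and prove that this tolerates $\sigma$ of order $k^{-1/4}$, up to logarithms, when the $k$-th singular value of the data is at least of order $\sigma\sqrt n$. They also show that the exponent $1/4$ is optimal.

That argument uses the noise distribution in an essential way. After projection, the noise still adds about $2k\sigma^2$ to each squared distance, which at $\sigma\approx k^{-1/4}$ is far more than the squared distance itself. For i.i.d.\ Gaussian noise the addition is nearly the same for every point, so it does not affect the ranking. This breaks down if some points are noisier than others, as happens with counts or with data from several instruments. It also breaks down if the noise occasionally takes a large value.

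We show that the Gaussian guarantee can nevertheless be attained under a variance bound alone. The relevant feature of the subspace $V$ is its \emph{leverage} $h=\max_i\norm{P_Ve_i}^2$, where $P_V$ is the orthogonal projector onto $V$. For constant accuracy, $k\ge\ln n$, and well-spread data, the picture is as follows.
\begin{itemize}
\item For $\sigma>4/\sqrt k$, projection can fail even if $V$ is known, $h$ has its least possible value $k/d$, and the noise is i.i.d.\ and symmetric (Lemma~\ref{lem:svdfails}).
\item For $\sigma$ up to order $(k\ln n)^{-1/4}$ and $h\le c_0/\ln n$, our algorithm succeeds for all independent centered noise of variance at most $\sigma^2$ (Theorem~\ref{thm:main}).
\item Once $h$ exceeds order $1/\ln n$, the tolerance of every algorithm decays exponentially in $h\ln n$. For constant $h$ it is polynomially small in $n$ (Lemma~\ref{lem:leverage}).
\end{itemize}

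Unequal variances and heavy tails have been studied for related tasks. \citet{lkl} recover distances under heterogeneous sub-Gaussian noise, with guarantees on the average error over pairs. \citet{zcw} and \citet{zc} estimate singular subspaces under unequal variances and light tails; the latter reach signal strength $\sigma(nd)^{1/4}$, up to logarithms, for any condition number. \citet{wf} complete low-rank matrices under two moments, with bounds that depend on the condition number. Our problem requires all $n$ distances to be accurate at once, at noise levels where the individual points cannot be estimated to within those distances.

\subsection{High-level Overview}

Let $B$ have columns $p_1,\dots,p_n,q\in V$. The input is $A=B+N$, where $N$ is the noise. Superscripts $(1)$ and $(2)$ select the first and the last $n/2$ data columns, without the query. Write
\[
L=\ln n,\qquad r=\min_j\norm{p_j-q},\qquad s=\min\bigl(s_k(B^{(1)}),s_k(B^{(2)})\bigr),
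\]
where $s_k$ is the $k$-th singular value. Let $h'$ be the larger of the leverages of the row spaces of $B^{(1)}$ and $B^{(2)}$. Thus $h$ measures the influence of one coordinate, and $h'$ that of one data point. As in \citet{ksw}, we take $n\ge d$ and use each half of the data to process the other.

Suppose first that $V$ is known. We split the coordinates into $2m=\Theta(L)$ blocks, each of which determines a vector of $V$ stably. The Kadison--Singer theorem supplies such blocks when $h\le c_0/L$. Least squares on the blocks gives $2m$ independent estimates of $p_j-q$. The inner product of two different estimates has mean $\norm{p_j-q}^2$, whatever the noise variances are. We arrange these inner products in an $m\times m$ matrix. Heavy tails may ruin some of its rows and columns, but the rest is close in spectral norm to a constant matrix, and a spectral filter finds the constant.

To learn $V$ we cannot use the SVD of $A$, because a single noise entry may be as large as $\sigma\sqrt{nd}$. Nor can we clip the entries of $A$, because the signal is unbounded. We instead alternate between thresholding singular values and clipping residuals. This gives a rough estimate of the signal, which we use to shrink its strong directions. Truncation is then safe, and a truncated cross product between two sets of coordinates reveals the weak directions.

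\begin{algorithm}[H]
\caption{Nearest neighbor search under finite variance}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{d\times(n+1)}$, the dimension $k$, and the noise bound $\sigma$.
\STATE For $i=1,2$, compute $W^{(i)}=\textsc{Basis}(A^{(i)})$ and split its rows into $2m$ blocks by Lemma~\ref{lem:blocks}.
\FOR{$j=1,\dots,n$}
\STATE Let $W$ come from the half not containing $j$, and let $y=A_{\cdot,j}-A_{\cdot,n+1}$.
\STATE For $b\le 2m$, set $Z_b=W_b^{+}y_b$, where $W_b$ and $y_b$ consist of the rows in block $b$.
\STATE Set $M_{ab}=\ip{Z_a}{Z_{m+b}}$ for $a,b\le m$, and $D_j=\textsc{Filter}(M)$.
\ENDFOR
\STATE Return an index minimizing $D_j$.
\end{algorithmic}
\end{algorithm}

The subroutines are defined in Section~\ref{sec:analysis}. The algorithm is randomized and runs in polynomial time.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c>0$ with the following property. Let the entries of $N$ be independent, with mean zero and variance at most $\sigma^2$. Let $0<\eps\le1$, and suppose that
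\begin{gather}
h\le \frac{c_0}{\ln n},\qquad h'\le c_0\min\Bigl(\frac dn,\frac1{\ln^2n}\Bigr),\label{eq:lev}\\
\sigma\le c\,r\cdot\min\Bigl(\frac{\sqrt\eps}{(k\ln n)^{1/4}},\ \frac{\eps}{\sqrt{\ln n}}\Bigr),\label{eq:dist}\\
\sigma\le c\,s\cdot\min\Bigl(\frac{\sqrt\eps}{(nd\ln n)^{1/4}},\ \frac{\eps}{\sqrt{d\ln n}}\Bigr).\label{eq:spec}
\end{gather}
Then, with probability at least $1-1/n$,
\[
\bigl|D_j-\norm{p_j-q}^2\bigr|\le\tfrac\eps3\norm{p_j-q}^2\qquad\text{for all }j\le n,
\]
and Algorithm~\ref{alg:main} returns a $(1+\eps)$-approximate nearest neighbor. If the noise entries are symmetric, a variant of the algorithm has the same guarantee with \eqref{eq:spec} replaced by $\sigma\le c\eps s/\sqrt n$.
\end{theorem}

\begin{remark}[Reading the conditions]
Up to constants, Theorem~1.1 of \citet{ksw} assumes i.i.d.\ Gaussian noise, condition \eqref{eq:dist}, and $\sigma\le c\eps s/\sqrt n$.

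1. \textbf{Distance.} Condition \eqref{eq:dist} is unchanged. No logarithm is lost to the heavy tails.

2. \textbf{Spectrum.} For $n\ge d\ln n$, condition \eqref{eq:spec} permits more noise by a factor of at least $(n/(d\ln n))^{1/4}$. For $d\le n<d\ln n$ we match the earlier condition if the noise is symmetric, and lose at most $\sqrt{\ln n}$ otherwise.

3. \textbf{Leverage.} In the usual incoherence notation $h\le\mu k/d$ and $h'\le\mu k/n$, condition \eqref{eq:lev} holds whenever $\mu k\le c_0\min(d/\ln n,\,n/\ln^2n)$. For i.i.d.\ Gaussian noise it can be dropped once $n\ge C(k+\ln n)\ln^2n$ (Corollary~\ref{cor:gauss}), so in that range we recover the earlier theorem up to constants.
\end{remark}

\noindent\textbf{Organization:} Section~\ref{sec:alg} gives the subroutines, proves Theorem~\ref{thm:main}, and discusses it. Section~\ref{sec:lower} contains the two negative results. The appendix states the results we quote and proves the supporting lemmas.

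\section{Algorithmic Results}\label{sec:alg}

\subsection{The Model and Problem}

The subspace $V$ and the points $p_1,\dots,p_n,q\in V$ are fixed and unknown, $n\ge d$ is even, and $r,s,\sigma>0$. Given $A$, we must find $j$ with $\norm{p_j-q}\le(1+\eps)r$. Unless stated otherwise, this section assumes the noise model of Theorem~\ref{thm:main} and condition \eqref{eq:lev}. Since $k/d\le h\le c_0/L$, taking $c_0$ small forces $n$ to exceed any given constant.

For matrices, $\norm\cdot$ is the spectral norm and $X^+$ is the pseudoinverse. We write $J$ for an all-ones matrix, and $\clip_\tau$ for entrywise projection onto $[-\tau,\tau]$. The letter $C$ denotes absolute constants that may change between occurrences. Numbered constants are fixed first, then $c_0$, and $c$ last. Put $\eta=1/256$, and let $m$ be the least power of two with $m\ge2^{14}L$.

We work in real arithmetic and treat SVDs and semidefinite programs as polynomial-time primitives. If a step is undefined, which happens only on the failure events below, the algorithm returns an arbitrary index.

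\subsection{Analysis}\label{sec:analysis}

Call $W\in\R^{d\times2k}$ a \emph{$\theta$-basis} if its rows have squared norm at most $4c_0/L$ and $\norm{W-U'}\le\theta$ for some $U'$ with orthonormal columns whose span contains $V$. The theorem rests on two statements: such a basis yields accurate distances, and it can be learned.

\begin{lemma}\label{lem:distance}
Fix a $\theta$-basis $W$ with $\theta\le1/2$. Let $y=x+\xi$, where $x\in V$ and the entries of $\xi$ are independent and centered, with variance at most $2\sigma^2$. With probability at least $1-n^{-4}$, the number $D$ that Algorithm~\ref{alg:main} computes from $W$ and $y$ satisfies
\[
\bigl|D-\norm x^2\bigr|\le C\bigl(\theta\norm x^2+\sigma\norm x\sqrt L+\sigma^2\sqrt{kL}+\sigma^2L\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:basis}
Under \eqref{eq:spec}, each call of \textsc{Basis} returns a $Cc\eps$-basis with probability at least $1-n^{-3}$. For symmetric noise, its symmetric variant does so when $\sigma\le c\eps s/\sqrt n$.
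\end{lemma}

\paragraph{Estimating a distance.}
The blocks come from the theorem of \citet{mss}, which was recently made algorithmic by \citet{ej} and by \citet{kathuria}.

\begin{lemma}\label{lem:blocks}
The rows of a $\theta$-basis $W$ with $\theta\le1/2$ can be partitioned in polynomial time into $2m$ blocks such that $W_b^TW_b\succeq I/(16m)$ for every $b$.
\end{lemma}

Since $W$ is inexact, the block estimates are biased. The next lemma allows for this. It is important that its bound has no product of the bias $\gamma$ with $\sqrt k$, as such a term would force us to learn $V$ far more accurately.

\begin{lemma}\label{lem:submatrix}
Let $Z_1,\dots,Z_{2m}\in\R^{2k}$ be independent, with $\operatorname{Cov}(Z_b)\preceq v^2I$ and $\sum_b\norm{\E Z_b-\beta}^2\le m\gamma^2$. Let $M_{ab}=\ip{Z_a}{Z_{m+b}}$. With probability at least $1-4e^{-\eta m/12}$, one can delete at most $\eta m$ rows and $\eta m$ columns of $M-\norm\beta^2J$ so that the remainder has norm at most $mt$, where
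\[
t=C\Bigl((\gamma+v)(\norm\beta+\gamma)+v^2\sqrt{k/m}+v^2\Bigr).
\]
\end{lemma}

The algorithm does not know which rows and columns to delete. \citet{ajksz} met the same difficulty in estimating the density of a random graph with corrupted vertices, and we adapt the first stage of their method.

\medskip\noindent
$\textsc{Filter}(M)$. Start with $S=S'=\{1,\dots,m\}$ and run $m/4$ rounds. In each round, let $\bar D$ be the average entry of $M_{S\times S'}$, and compute the top singular value $\lambda$ and unit singular vectors $u,u'$ of $M_{S\times S'}-\bar DJ$. Then remove one row from $S$, choosing $a$ with probability $u_a^2$, and one column from $S'$, choosing $b$ with probability $(u'_b)^2$. Return $\bar D$ from the round with the smallest $\lambda$.

\begin{lemma}\label{lem:filter}
Suppose that deleting at most $\eta m$ rows and $\eta m$ columns of $M-D^*J$ leaves a matrix of norm at most $mt$. Then $|\textsc{Filter}(M)-D^*|\le18t$ with probability at least $1-e^{-m/512}$.
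\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
Put $\beta=U'^Tx$ and $e=x-W\beta$. Then $\norm\beta=\norm x$ and $\norm e\le\theta\norm x$. By Lemma~\ref{lem:blocks}, $W_b^+W_b=I$ and $\norm{W_b^+}^2\le16m$, so
\[
Z_b=\beta+W_b^+e_b+W_b^+\xi_b .
\]
The blocks are disjoint, so these vectors are independent. Lemma~\ref{lem:submatrix} applies with $v^2=32m\sigma^2$ and $\gamma=4\theta\norm x$. Since $m=\Theta(L)$, Lemma~\ref{lem:filter} gives the stated bound. The failure probability is at most $5e^{-m/3072}\le n^{-4}$.
\end{proof}

\paragraph{Learning the basis.}
Let $C_1$ be the constant in (F3) of Appendix~\ref{sec:facts}, and set
\[
\kappa=\frac1{4(17+16C_1)},\qquad \nu=C_2\,\sigma\sqrt{n+dL},
\]
where $C_2\ge1/\kappa$ is a large constant. The first subroutine follows the alternating scheme for robust PCA of \citet{altproj}, with clipping in place of hard thresholding of the residual.

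\medskip\noindent
$\textsc{Clean}(X_0)$. Let $T=\lceil4\log_2n\rceil$ and $\rho_t=2^{T-t}\nu$. For $t=0,\dots,T-1$, obtain $Y_t$ from the SVD of $X_t$ by keeping the singular values above $\rho_t\sqrt L/\kappa$, and set
\[
X_{t+1}=Y_t+\clip_{\tau_t}(X_0-Y_t),\qquad\tau_t=8\kappa\rho_t/\sqrt L .
\]
Return $X_T$.

\begin{lemma}\label{lem:clean}
Let $X_0=B_0+N_0$ be a fixed submatrix of $A$ with at most $n$ columns. Suppose that the column and row spaces of $B_0$ have leverage at most $4h$ and $4h'$ respectively. Then $\norm{X_T-B_0}\le\nu$ with probability at least $1-n^{-4}$. For symmetric noise this also holds with $\nu=C_2\sigma\sqrt n$.
\end{lemma}

The second subroutine uses the cleaned matrix as a preconditioner. Its third step truncates matrix summands in the manner of \citet{minsker}.

\medskip\noindent
$\textsc{Basis}(A')$.
\begin{enumerate}
\item By independent fair coins, assign each row to $\cI_1$ or $\cI_2$ and each column to $\cJ_1$ or $\cJ_2$.
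\item For $i=1,2$, let $\widehat B_i=\textsc{Clean}(A'_{\cI_i\times\cJ_1})$, $H_i=(I+\widehat B_i\widehat B_i^T/\nu^2)^{1/2}$, and $F_i=H_i^{-1}$.
\item For $j\in\cJ_2$, let $f_j=F_1A'_{\cI_1,j}$ and $g_j=F_2A'_{\cI_2,j}$. With $w=\sigma\nu\sqrt{d/L}$, form
\[
\widehat\Psi=\sum_{j\in\cJ_2}\min\Bigl(1,\frac w{\norm{f_j}\norm{g_j}}\Bigr)f_jg_j^T .
\]
\item Let $S_1,S_2$ be the top $k$ left and right singular subspaces of $\widehat\Psi$, and put $\widehat V_i=H_iS_i\subseteq\R^{\cI_i}$.
\item Let $\widehat U$ be an orthonormal basis of $\widehat V_1\oplus\widehat V_2\subseteq\R^d$. Return a matrix $W$ minimizing $\norm{W-\widehat U}$ subject to all squared row norms being at most $4c_0/L$. This is a semidefinite program.
\end{enumerate}
The symmetric variant uses $\nu=C_2\sigma\sqrt n$ and replaces steps 3 and 4 by taking $\widehat V_i$ to be the top $k$ left singular subspace of $\widehat B_i$. Lemma~\ref{lem:basis} is proved in Appendix~\ref{sec:basisproof}.

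\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basis}, each $W^{(i)}$ is a $\theta$-basis with $\theta=Cc\eps\le1/2$, except with probability $n^{-3}$. Fix $j$. The basis used for $j$ is independent of column $j$ and of the query. We may therefore condition on it and apply Lemma~\ref{lem:distance} with $x=p_j-q$ and $\xi=N_{\cdot,j}-N_{\cdot,n+1}$. Since $\norm x\ge r$, condition \eqref{eq:dist} gives
\[
\sigma\sqrt L\le c\eps\norm x,\qquad\sigma^2\sqrt{kL}\le c^2\eps\norm x^2 .
\]
Hence $|D_j-\norm x^2|\le Cc\eps\norm x^2\le\frac\eps3\norm x^2$ for small $c$. The total failure probability is at most $2n^{-3}+n\cdot n^{-4}\le1/n$. When all estimates are accurate, the returned point has squared distance at most $\frac{1+\eps/3}{1-\eps/3}r^2\le(1+\eps)r^2$ from $q$.
\end{proof}

\begin{corollary}\label{cor:gauss}
Let the noise be i.i.d.\ $N(0,\sigma^2)$ with $\sigma$ known, and let $n\ge C(k+L)L^2$. After a randomized preprocessing, both assertions of Theorem~\ref{thm:main} hold without \eqref{eq:lev}, with $d$ replaced in \eqref{eq:spec} by $d'=\max(d,\lceil C'(k+L)L\rceil)$ for an absolute constant $C'$.
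\end{corollary}

\begin{proof}
Append $d'-d$ rows of fresh $N(0,\sigma^2)$ noise; note that $d'\le n$ for large $C$. Multiply the result on the left by a uniformly random orthogonal matrix. Before each call of \textsc{Basis}, multiply its input on the right by another such matrix. These operations preserve the law of the noise and the singular values of each half. The left rotation preserves distances, and the right rotations preserve the latent column space.

A uniformly random $k$-dimensional subspace of $\R^p$, $p\le n$, has leverage $O((k+L)/p)$ except with probability $n^{-4}$, by concentration on the sphere and a union bound over coordinates. Thus \eqref{eq:lev} holds, with $d'$ in place of $d$, for the inputs of \textsc{Basis}. The preceding proof applies, and its failure probability remains below $1/n$.
\end{proof}

\subsection{Discussion}

\paragraph{The spectral condition on bounded data.}
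Suppose that all points have norm $O(r)$. Comparing with the Frobenius norm gives $s=O(r\sqrt{n/k})$. The condition $\sigma\le c\eps s/\sqrt n$ then forces $\sigma=O(\eps r/\sqrt k)$, however many points there are, so the theorem of \citet{ksw} does not reach the level $k^{-1/4}$ on such data. If $s$ is of order $r\sqrt{n/k}$, our condition \eqref{eq:spec} follows from \eqref{eq:dist}, up to constants, as soon as $n\ge kd$.

\paragraph{Comparison with subspace estimation.}
Under Gaussian noise, the minimax angle between $V$ and an estimate of it has order $\min(1,\sigma\sqrt d/s+\sigma^2\sqrt{nd}/s^2)$ \citep{cz}. Up to logarithms, \eqref{eq:spec} is the condition for this angle to be $O(\eps)$. We do not claim that \eqref{eq:spec} is necessary for finding the nearest neighbor.

\paragraph{The role of the filter.}
Cross products of independent observations are a standard way to remove an unknown variance from a quadratic estimate \citep{cq,kss}, and medians over blocks are a standard way to obtain high confidence from two moments \citep{lm}. Combining them directly would mean taking the median of the entries $M_{aa}$. This gives the error term $\sigma^2L\sqrt k$ in place of $\sigma^2\sqrt{kL}$. We use the whole matrix $M$ to avoid that loss.

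\paragraph{Limitations.}
Unlike the SVD algorithm, ours is given a bound $\sigma$, which only \textsc{Basis} uses. Its constants are large, and we report no experiments. The next section shows that the condition on $h$ is needed, but we do not know the weakest possible condition on $h'$.

\section{Lower Bounds}\label{sec:lower}

Both constructions use $q=0$ and $V=\operatorname{span}(u_1,\dots,u_k)$, where the $u_i$ are the normalized indicator vectors of disjoint sets of $t$ coordinates. This subspace has $h=1/t$. We make $s$ large by including distant points $\Lambda u_i$, with $\Lambda\ge3$ as large as we wish. Throughout, $0<\eps\le1$.

\subsection{Dependence on the leverage $h$}

When a direction is supported on few coordinates, the noise can make a wrong point look exactly like the right one.

\begin{lemma}\label{lem:leverage}
Let $1\le t\le L/2$ and $kt\le d$, and let $4k$ divide $n$. Suppose that
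\[
\sigma^2\ge8\eps^2\,h\,n^{-h/2},\qquad h=1/t .
\]
There is a distribution over instances with leverage $h$, $h'\le4k/n$, $r=1$, arbitrarily large $s$, and independent centered noise of variance at most $\sigma^2$, on which every algorithm finds a $(1+\eps)$-approximate nearest neighbor with probability at most $2/\sqrt n$. This holds even if the algorithm knows $V$.
\end{lemma}

Write $h=K/L$. The noise level in the lemma is then $\sqrt{8K}\,e^{-K/4}\,\eps/\sqrt L$. If $K$ exceeds a constant depending only on $c$, this level satisfies \eqref{eq:dist} for all $k\le L/\eps^2$. Condition \eqref{eq:spec} holds for large $\Lambda$, and the condition on $h'$ holds when $4k\le c_0\min(d,n/L^2)$. Thus the bound on $h$ in Theorem~\ref{thm:main} is optimal up to its constant.

\subsection{Dependence of the SVD on the noise distribution}

Small leverage does not rescue the projection method, so Theorem~\ref{thm:main} requires a different algorithm.

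\begin{lemma}\label{lem:svdfails}
Let $k$ divide $d\ge2$, let $n\ge12k$, and let $\sigma>4/\sqrt k$. There is an instance with $h=k/d$, $h'=O(k/n)$, $r=1$, arbitrarily large $s$, and i.i.d.\ symmetric noise of variance $\sigma^2$, on which the algorithm of \citet{ksw} fails with probability at least $1/44$. The same is true of the rule that minimizes $\norm{P_V(A_{\cdot,j}-A_{\cdot,n+1})}$.
\end{lemma}

\appendix
\section{Supplementary Material}

\subsection{Quoted Results}\label{sec:facts}

In (F2) and (F3), matrices have at most $n$ rows and $n$ columns.
\begin{itemize}
\item[(F1)] \emph{Matrix Chernoff} \citep{tropp}. If independent positive semidefinite $k\times k$ matrices have norm at most $\delta$ and their means sum to $I/2$, then their sum is $\succeq I/4$ except with probability $ke^{-1/(16\delta)}$.

\item[(F2)] \emph{Matrix Bernstein} \citep{tropp}. Let $X_j$ be independent and centered, with $\norm{X_j}\le b$ and with $\norm{\sum\E X_jX_j^T}$ and $\norm{\sum\E X_j^TX_j}$ at most $v^2$. Then $\norm{\sum X_j}\le C(v\sqrt L+bL)$ except with probability $n^{-6}$.

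\item[(F3)] \emph{Independent entries} \citep[Corollary 3.12 and Remark 3.13, applied to the symmetric dilation]{bvh}. If $X$ has independent centered entries of variance at most $\sigma^2$ and magnitude at most $b$, then $\norm X\le C_1(\sigma\sqrt n+b\sqrt L)$ except with probability $n^{-6}$.

\item[(F4)] \emph{Subspace perturbation} \citep{wedin}. Let $X$ have rank $k$ and column space $S$, and let $\widehat S$ be the top $k$ left singular subspace of $\widehat X$. Then $\norm{P_{\widehat S}-P_S}\le2\norm{\widehat X-X}/s_k(X)$.

\item[(F5)] \emph{Kadison--Singer} \citep{mss}. If $\sum v_iv_i^T=I$ and $\norm{v_i}^2\le\delta$, the indices can be split into two parts, on each of which $\norm{\sum v_iv_i^T-I/2}\le C_0\sqrt\delta$. For a suitable absolute $C_0$, such a split can be found in polynomial time \citep{ej,kathuria}.

\item[(F6)] \emph{Upper barrier} \citep[Lemma 3.3]{bss}. Let $S\prec uI$ be symmetric, $u'>u$, and $\Phi_u(S)=\tr(uI-S)^{-1}$. If
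\[
\frac{z^T(u'I-S)^{-2}z}{\Phi_u(S)-\Phi_{u'}(S)}+z^T(u'I-S)^{-1}z\le1,
\]
then $S+zz^T\prec u'I$ and $\Phi_{u'}(S+zz^T)\le\Phi_u(S)$.
\end{itemize}

\subsection{Postponed Proofs}

\subsubsection{Proof of Lemma~\ref{lem:blocks}}
\begin{proof}
We have $W^TW\succeq I/4$. Bisect the rows recursively, maintaining that each block at depth $i$ has Gram matrix $\Gamma\succeq\alpha_i2^{-i}I$, where $\alpha_0=1/4$ and $\alpha_i\ge1/8$. After multiplication by $\Gamma^{-1/2}$, the rows of such a block have Gram matrix $I$ and squared norms at most $\delta_i=32\cdot2^ic_0/L$. By (F5) we may take $\alpha_{i+1}=\alpha_i(1-2C_0\sqrt{\delta_i})$.

We split only while $2^i\le m\le2^{15}L$. The geometric sum $\sum_i2C_0\sqrt{\delta_i}$ is therefore at most $C\sqrt{c_0}\le1/2$, which keeps $\alpha_i\ge1/8$ throughout. At the final depth $2^i=2m$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:submatrix}}

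We use a trimming argument of \citet{csv}. We repeat it because our vectors are not identically distributed.

\begin{lemma}\label{lem:trim}
Let $z_1,\dots,z_m\in\R^p$ be independent, with $\E z_az_a^T\preceq v^2I$. Except with probability $e^{-\eta m/12}$, one can discard at most $\eta m/2$ of them so that the rest satisfy $\norm{\sum z_az_a^T}\le8v^2(p+m)/\eta$.
\end{lemma}

\begin{proof}
We may assume $v,p>0$. Let $\delta=8v^2/\eta$. Start from $S=0$ and $u=p\delta$, so that $\Phi_u(S)=1/\delta$. Process the vectors in order. Add $z_az_a^T$ to $S$ if $z_a$ passes the test in (F6) with $u'=u+\delta$, and discard $z_a$ otherwise. In both cases replace $u$ by $u'$. This preserves $S\prec uI$ and $\Phi_u(S)\le1/\delta$.

Since $\Phi_u(S)-\Phi_{u'}(S)\ge\delta\tr(u'I-S)^{-2}$, the tested quantity has conditional expectation at most $v^2(1/\delta+\Phi_{u'}(S))\le\eta/4$. By Markov's inequality, the number of discarded vectors is stochastically dominated by $\mathrm{Bin}(m,\eta/4)$. It exceeds $\eta m/2$ with probability at most $e^{-\eta m/12}$. At the end, $u=(p+m)\delta$.
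\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:submatrix}]
Write the matrix with columns $Z_1,\dots,Z_m$ as $\Theta+\Xi$, where $\Theta$ is its mean. Write the matrix of the remaining vectors as $\Theta'+\Xi'$ in the same way. Then
\[
M-\norm\beta^2J=(\Theta^T\Theta'-\norm\beta^2J)+\Xi^T\Theta'+\Theta^T\Xi'+\Xi^T\Xi' .
\]
Both $\Theta$ and $\Theta'$ are within $\gamma\sqrt m$ of $\beta\one^T$ in Frobenius norm. So the first term has norm at most $m(2\gamma\norm\beta+\gamma^2)$.

The rows of $\Xi^T\Theta'$ are independent, and each has expected squared norm at most $v^2\norm{\Theta'}_F^2\le v^2m(\norm\beta+\gamma)^2$. Delete the rows whose squared norm exceeds $4/\eta$ times this bound. Except with probability $e^{-\eta m/12}$, there are at most $\eta m/2$ of them. The remainder has Frobenius norm at most $Cmv(\norm\beta+\gamma)$. Treat the columns of $\Theta^T\Xi'$ in the same way.

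For the last term, Lemma~\ref{lem:trim} deletes at most $\eta m/2$ columns of $\Xi$ and leaves norm at most $Cv\sqrt{k+m}$. Now condition on $\Xi$, and let $P$ project onto its column space, which has dimension at most $m$. Applied within this space, Lemma~\ref{lem:trim} deletes at most $\eta m/2$ columns of $P\Xi'$ and leaves norm at most $Cv\sqrt m$. Since $\Xi^T\Xi'=\Xi^TP\Xi'$, the corresponding submatrix has norm at most $Cv^2\sqrt{m(k+m)}$.

Passing to a submatrix does not increase a norm. Making all four deletions and adding the bounds proves the lemma.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:filter}}
\begin{proof}
Call the rows and columns deleted in the hypothesis \emph{bad}. Consider any round, and let $G\subseteq S$ and $G'\subseteq S'$ be the remaining rows and columns that are not bad. Then $\ell=\sqrt{|G||G'|}\ge m/2$. The matrix $Q=M_{S\times S'}-\bar DJ$ has norm $\lambda$, and
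\begin{equation}\label{eq:good}
\norm{Q_{G\times G'}-(D^*-\bar D)J}\le mt .
\end{equation}
Hence $|D^*-\bar D|\,\ell\le\lambda+mt$. It suffices to show that some round has $\lambda\le8mt$.

Suppose that $\lambda>8mt$ in the current round. The entries of $Q$ sum to zero, so
\[
|\one_G^TQ\one_{G'}|=|\one_{S\setminus G}^TQ\one_{S'}+\one_G^TQ\one_{S'\setminus G'}|\le2\sqrt\eta\,m\lambda .
\]
With \eqref{eq:good} this gives $|D^*-\bar D|\,\ell\le mt+4\sqrt\eta\,\lambda$. Using \eqref{eq:good} again, $\norm{Q_{G\times G'}}\le2mt+4\sqrt\eta\,\lambda\le\lambda/2$. Therefore
\[
\lambda=u^TQu'\le\lambda/2+\lambda\bigl(\norm{u_{S\setminus G}}+\norm{u'_{S'\setminus G'}}\bigr).
\]
One of the last two norms is at least $1/4$, so the round removes a bad row or column with probability at least $1/16$.

Call a round \emph{successful} if it has $\lambda\le8mt$ or removes a bad row or column. The number of successful rounds stochastically dominates $\mathrm{Bin}(m/4,1/16)$, so it exceeds $m/128$ except with probability $e^{-m/512}$. There are at most $2\eta m=m/128$ bad rows and columns in all. Thus some round has $\lambda\le8mt$.
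\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:clean}}
\begin{proof}
\emph{The noise.} Let $\Omega$ be the set of positions where $N_0$ exceeds $\sigma\sqrt{n/L}$ in magnitude. Since $C_2\ge1/\kappa$, we have $\tau_t/2\ge\sigma\sqrt{n/L}$ for all $t$. We claim that, with probability at least $1-n^{-4}$:
\begin{itemize}
\item[(a)] $\norm{N_0}\le\rho_0$;
\item[(b)] $\Omega$ has at most $8L$ positions in each row and each column;
\item[(c)] $\norm{\clip_{\tau_t}(N_0)}\le\nu/4+16C_1\kappa\rho_t$ for every $t<T$.
\end{itemize}
Part (a) fails with probability at most $n^{-6}$, because $\E\norm{N_0}_F^2\le n^2\sigma^2$ and $\rho_0\ge n^4\sigma$. For (b), positions lie in $\Omega$ independently, each with probability at most $L/n$. A given row or column has more than $8L$ of them with probability at most $(e/8)^{8L}\le n^{-8}$.

For (c), a noise entry clipped at $\tau_t$ has mean at most $\sigma^2/\tau_t$ in magnitude. So the mean matrix has norm at most $\sqrt{nd}\,\sigma^2/\tau_t\le\sigma\sqrt{dL}$, and it vanishes for symmetric noise. By (F3) with $b=2\tau_t$, the centered matrix has norm at most $C_1\sigma\sqrt n+16C_1\kappa\rho_t$ except with probability $n^{-6}$. As $C_2\ge4(C_1+1)$, this gives (c) for the relevant choice of $\nu$. A union bound proves the claim. The rest of the argument is deterministic.

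\emph{The thresholding step.} We show by induction that $\norm{X_t-B_0}\le\rho_t$, starting from (a). Drop the index $t$, and put $E=X-B_0$ and $\Delta=Y-B_0$. Let $P$ and $\Pi$ project onto the column and row spaces of $B_0$, with complements $P^\perp$ and $\Pi^\perp$. Then
\begin{equation}\label{eq:four}
\Delta=P\Delta\Pi+PY\Pi^\perp+P^\perp Y\Pi+P^\perp Y\Pi^\perp .
\end{equation}
Take $c_0\le\kappa^2/8$. We bound the four terms in turn.
\begin{itemize}
\item We have $\norm\Delta\le\norm{Y-X}+\rho\le2\rho\sqrt L/\kappa$, and $\sqrt{hh'}\le c_0L^{-3/2}$. So every entry of $P\Delta\Pi$ has magnitude at most $4\sqrt{hh'}\norm\Delta\le\kappa\rho/L$.
\item Since $Y$ is an orthogonal projector times $X$, we have $\norm{Y\Pi^\perp}\le\norm{X\Pi^\perp}=\norm{E\Pi^\perp}\le\rho$. So every row of $PY\Pi^\perp$ has norm at most $2\sqrt h\,\rho\le\kappa\rho/\sqrt L$.
\item In the same way, every column of $P^\perp Y\Pi$ has norm at most $2\sqrt{h'}\rho\le\kappa\rho/\sqrt L$.
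\item Since $Y=XY^+X$, the last term equals $P^\perp EY^+E\Pi^\perp$. Its norm is at most $\rho^2\norm{Y^+}\le\kappa\rho/\sqrt L$.
\end{itemize}
In particular, all entries of $\Delta$ have magnitude at most $4\kappa\rho/\sqrt L=\tau/2$.

\emph{The clipping step.} We have
\[
X_{t+1}-B_0=\clip_\tau(N_0)+Z,\qquad Z=\Delta+\clip_\tau(N_0-\Delta)-\clip_\tau(N_0).
\]
Outside $\Omega$ neither clipping is active, so $Z$ vanishes there. Clipping is monotone and $1$-Lipschitz, so $|Z_{ij}|\le|\Delta_{ij}|$ everywhere. It follows that $\norm Z$ is at most the sum of the norms of the four terms of \eqref{eq:four}, after each is restricted to $\Omega$ and its entries are replaced by their magnitudes.

By Cauchy--Schwarz, a matrix with at most $8L$ nonzero entries per column and with row norms at most $b$ has norm at most $b\sqrt{8L}$. The same holds with rows and columns exchanged. By (b), the first term therefore contributes at most $8\kappa\rho$, and each of the others at most $\sqrt8\,\kappa\rho$. Thus $\norm Z\le17\kappa\rho$, and (c) yields
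\[
\norm{X_{t+1}-B_0}\le\nu/4+(17+16C_1)\kappa\rho=\nu/4+\rho/4\le\rho/2=\rho_{t+1}.
\]
This completes the induction, and $\rho_T=\nu$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:basis}}\label{sec:basisproof}
\begin{proof}
Let $U\Sigma R^T$ be the thin SVD of the latent part of the input $A'$. Let $U_i$ consist of the rows of $U$ in $\cI_i$, and $R_l$ of the rows of $R$ in $\cJ_l$. By (F1) and \eqref{eq:lev}, except with probability $4n^{-6}$,
\[
U_i^TU_i\succeq I/4,\qquad R_l^TR_l\succeq I/4\qquad(i,l\in\{1,2\}).
\]
Fix such a split, and let $V_i$ be the column space of $U_i$. The latent submatrix $U_i\Sigma R_1^T$ has column space $V_i$ and $k$-th singular value at least $s/4$. Its column and row spaces have leverage at most $4h$ and $4h'$. By Lemma~\ref{lem:clean}, except with probability $2n^{-4}$,
\begin{equation}\label{eq:cleaned}
\norm{\widehat B_i-U_i\Sigma R_1^T}\le\nu\qquad(i=1,2).
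\end{equation}
Condition on the columns in $\cJ_1$ and assume \eqref{eq:cleaned}. Our goal is
\begin{equation}\label{eq:angle}
\norm{P_{\widehat V_i}-P_{V_i}}\le Cc\eps\qquad(i=1,2).
\end{equation}
In the symmetric variant this follows from (F4), which gives the bound $8\nu/s\le8C_2c\eps$. For the general algorithm we prove it in three steps.

\emph{Step 1: the preconditioner.} Let $G_i=I+U_i\Sigma^2U_i^T/\nu^2$. For every vector $u$, \eqref{eq:cleaned} gives
\[
\tfrac12\norm{\Sigma U_i^Tu}-\nu\norm u\le\norm{\widehat B_i^Tu}\le\norm{\Sigma U_i^Tu}+\nu\norm u .
\]
Hence $G_i/9\preceq H_i^2\preceq3G_i$, and so $G_i^{-1}/3\preceq F_i^2\preceq9G_i^{-1}$. Also $\norm{F_i}\le1$. Each singular value $\lambda$ of $U_i\Sigma$ is at least $s/2$, and gives the singular value $\nu\lambda/\sqrt{\nu^2+\lambda^2}$ of $G_i^{-1/2}U_i\Sigma$. With $s_*=\min(s,\nu)$, we obtain
\begin{gather}
s_*/5\le s_k(F_iU_i\Sigma)\le\norm{F_iU_i\Sigma}\le3\nu,\label{eq:pre1}\\
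\norm{F_ix}\le6(s_*/s)\norm x\quad(x\in V_i),\qquad\norm{H_iu}\le\sqrt3\norm u\quad(u\in V_i^\perp).\label{eq:pre2}
\end{gather}

\emph{Step 2: the cross product.} The vectors $f_j,g_j$ for $j\in\cJ_2$ use disjoint noise entries, so they are mutually independent. Therefore
\[
\Psi:=\sum_j\E f_jg_j^T=(F_1U_1\Sigma)(R_2^TR_2)(F_2U_2\Sigma)^T .
\]
This matrix has rank $k$, column space $F_1V_1$, row space $F_2V_2$, and $s_k(\Psi)\ge s_*^2/100$. Take $c_0\le1/(18C_2^2)$, so that \eqref{eq:lev} gives $9\nu^2h'\le\sigma^2d$. By \eqref{eq:pre1},
\[
\E\norm{f_j}^2\le9\nu^2h'+\sigma^2d\le2\sigma^2d,\qquad\sum_j\E f_jf_j^T\preceq(9\nu^2+n\sigma^2)I\preceq10\nu^2I,
\]
and likewise for $g_j$. By independence, for all unit vectors $u,u'$,
\begin{equation}\label{eq:var}
\sum_j\E\ip u{f_j}^2\norm{g_j}^2\le20\sigma^2\nu^2d,\qquad\sum_j\E\ip{u'}{g_j}^2\norm{f_j}^2\le20\sigma^2\nu^2d .
\end{equation}
Truncation removes a fraction of the $j$-th summand that is at most $\norm{f_j}\norm{g_j}/w$. Thus
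\[
|u^T(\Psi-\E\widehat\Psi)u'|\le\frac1{2w}\sum_j\E\Bigl(\ip u{f_j}^2\norm{g_j}^2+\ip{u'}{g_j}^2\norm{f_j}^2\Bigr)\le20\sigma\nu\sqrt{dL}.
\]
The centered summands of $\widehat\Psi$ have norm at most $2w$. Neither truncating nor centering increases their second moment matrices, so (F2) applies with $v^2=20\sigma^2\nu^2d$ by \eqref{eq:var}. Except with probability $n^{-6}$, we get
\[
\norm{\widehat\Psi-\Psi}\le C_3\sigma\nu\sqrt{dL},
\]
where $C_3$ does not depend on $C_2$. By (F4), applied to $\Psi$ and its transpose,
\[
\norm{P_{S_i}-P_{F_iV_i}}\le\phi:=200C_3\,\sigma\nu\sqrt{dL}/s_*^2 .
\]
Choose $C_2\ge1600C_3$. If $s\ge\nu$, then $\phi\le200C_3/C_2\le1/8$ and $\phi s_*/s=200C_3\sigma\sqrt{dL}/s$. If $s<\nu$, then $\phi\le200C_2C_3\sigma^2(\sqrt{ndL}+dL)/s^2$. In both cases, \eqref{eq:spec} with small $c$ gives
\[
\phi\le1/8,\qquad\phi s_*/s\le Cc\eps .
\]

\emph{Step 3: undoing the preconditioner.} The orthogonal complement of $\widehat V_i=H_iS_i$ is $F_iS_i^\perp$. Take a unit vector $z\in S_i^\perp$, and let $z_0$ be its projection onto $(F_iV_i)^\perp=H_iV_i^\perp$. Then $\norm{z-z_0}\le\phi$, and \eqref{eq:pre2} gives
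\[
\norm{F_iz}\ge\norm{F_iz_0}-\phi\ge(1-\phi)/\sqrt3-\phi\ge1/3 .
\]
For a unit vector $x\in V_i$, it also gives
\[
|\ip{F_iz}x|=|\ip z{F_ix}|\le\phi\norm{F_ix}\le6\phi s_*/s .
\]
So unit vectors of $\widehat V_i^\perp$ and $V_i$ have inner product at most $18\phi s_*/s$. Since $\widehat V_i$ and $V_i$ both have dimension $k$, this proves \eqref{eq:angle}.

\emph{Conclusion.} The space $V_1\oplus V_2$ contains $V$ and has leverage at most $4h\le4c_0/L$. By \eqref{eq:angle}, aligning principal vectors gives an orthonormal basis $U'$ of this space with $\norm{U'-\widehat U}\le Cc\eps$. This $U'$ is feasible in step 5 of \textsc{Basis}. Hence $\norm{W-U'}\le2\norm{U'-\widehat U}\le Cc\eps$, and $W$ is a $Cc\eps$-basis. The total failure probability is at most $2n^{-4}+5n^{-6}\le n^{-3}$.
\end{proof}

\end{document}
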